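\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]

\title{A short convergence proof and a corrected loss\\
for nonlinear diffusion on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear diffusion turns the labels and features on a hypergraph into a node
embedding for semi-supervised learning. The main theorem of Prokopchik, Benson
and Tudisco asserts that their normalized diffusion converges globally, that its
limit is a fixed point of the unnormalized process, and that this limit
minimizes a hyperedge variance loss. However, the theorem is false as printed,
so it has no proof at its literal strength. The last two assertions fail on a
single hyperedge, and the first needs an unstated monotonicity assumption, which
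holds for all entrywise nonlinearities. Here, we correct the statement and give
a short, self-contained proof. Convergence, with an explicit rate and without
differentiability, comes from one use of the weighted arithmetic--geometric mean
inequality. For power means, we recover global optimality by replacing the
squared distance in the loss with a Bregman divergence.
\end{abstract}

\section{Introduction}

In semi-supervised learning on a hypergraph, a few known labels are used to
infer all the others. Label spreading does this by repeatedly averaging over
edges, and its limit minimizes a quadratic loss \cite{zhou04,zhou07}. The
HyperND method of Prokopchik, Benson and Tudisco \cite{pbt} uses nonlinear
averages instead, and rescales the embedding after every step. Their Theorem~4.1
is meant to extend both guarantees, convergence and optimality, to this setting.

That theorem needs three corrections. First, convergence requires that the input
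have positive weight and that the normalizing function preserve order. Second,
the limit solves the fixed point equation only up to a scalar factor. Third, the
limit need not minimize the stated loss, even for the quadratic mean used in the
experiments of \cite{pbt}, and even if the regularization parameter is retuned.
We give exact counterexamples in the appendix.

Here, we prove the corrected theorem directly. The main observation is that each
entry of the diffusion map is the sum of a homogeneous part and a constant part.
Shrinking the argument by a factor $t\le 1$ therefore shrinks the entry only by
a weighted average of $t$ and $1$, and this average is at least $t^q$ for a
fixed $q<1$. Existence, uniqueness and geometric convergence all follow from
this inequality. Furthermore, for power means we identify a loss that the limit
does minimize. Like the loss in \cite{pbt}, it is the sum of a fitting term and
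a generalized variance over the hyperedges.

\section{Problem set-up}

We follow the setting of \cite{pbt}. A hypergraph has nodes $1,\dots,n$ and a
set $E$ of hyperedges with weights $w(e)>0$. The degrees
$\delta_i=\sum_{e\ni i}w(e)$ are assumed positive. We write $K$ for the
node--hyperedge incidence matrix, and $D$ and $W$ for the diagonal matrices of
degrees and weights. An embedding is a matrix $F\in\RR^{n\times N}$ with rows
$f_i$, and the input labels and features form an embedding $U>0$. Inequalities,
powers and logarithms are entrywise, $\|\cdot\|$ is the Euclidean (Frobenius)
norm, and $\|\cdot\|_\infty$ is the largest absolute entry.

A map $\sigma$ belongs to $\hom_+(a)$ if $\sigma(Z)>0$ and
$\sigma(sZ)=s^a\sigma(Z)$ for all $Z>0$ and $s>0$. It is \emph{order-preserving}
if $\sigma(Z)\ge\sigma(Z')$ whenever $Z\ge Z'>0$. Throughout, we fix
$\sigma\in\hom_+(a)$ and $\varrho\in\hom_+(b)$ with $ab=1$, and we let
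$\mu_e(F)$ be row $e$ of
\[
S(F)=\sigma\big(K^\top\varrho(D^{-1/2}F)\big).
\]
The principal example is the $p$-power mean, for $p\ne0$:
\begin{equation}\label{eq:mean}
\mu_e(F)=\Big(\frac1{|e|}\sum_{i\in e}\big(f_i/\sqrt{\delta_i}\big)^p\Big)^{1/p}.
\end{equation}
The diffusion map and the normalizing function are
\[
\LL(F)=D^{-1/2}KW\,S(F),\qquad
\varphi(F)=2\Big(\sum_{e\in E}w(e)\|\mu_e(F)\|^2\Big)^{1/2}.
\]
Both are in $\hom_+(1)$, because $ab=1$. HyperND is the iteration
\begin{equation}\label{eq:iter}
F^{(k+1)}=T(F^{(k)}),\qquad T(F)=\frac{G(F)}{\varphi(G(F))},\qquad
G(F)=\alpha\LL(F)+(1-\alpha)U,
\end{equation}
and we denote by $\Sigma=\{F>0:\varphi(F)=1\}$ the set of normalized embeddings.
If $F^{(0)}\ge0$ has zero entries, we need only that $\LL(F^{(0)})$ is defined
and nonnegative. For order-preserving $\LL$, the monotone limit of
$\LL(F^{(0)}+\varepsilon U)$ as $\varepsilon\downarrow0$ always supplies such a
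value.

\section{Background and related work}

We first recall the original statement, and then the convergence arguments
closest to ours.

\subsection{The original theorem}\label{sec:original}

Theorem~4.1 of \cite{pbt} assumes that $\alpha\in[0,1]$ and that $\LL$ is
differentiable and order-preserving. It makes three claims.
\begin{itemize}
\item[(C1)] The iteration \eqref{eq:iter} has the same limit $F_\star\in\Sigma$
for every $F^{(0)}\ge0$.
\item[(C2)] The limit satisfies $F_\star=G(F_\star)$.
\item[(C3)] The limit minimizes $\|F-U/\varphi(U)\|^2+\lambda\,\Omega(F)$ subject
to $F\ge0$ and $\varphi(F)=1$, where
\[
\lambda=\frac{\alpha}{1-\alpha},\qquad
\Omega(F)=\sum_{e\in E}\sum_{i\in e}w(e)
\Big\|\frac{f_i}{\sqrt{\delta_i}}-\mu_e(F)\Big\|^2 .
\]
\end{itemize}
The argument for (C2) identifies the fixed points of $T$ with those of $G$. The
argument for (C3) also takes the gradient of $\langle F,\LL(F)\rangle$ to be
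$2\LL(F)$. If $J$ is the Jacobian of $\LL$, that gradient is $\LL(F)+J^\top F$,
whereas Euler's identity gives only $JF=\LL(F)$. Appendix~\ref{app:counter}
shows that the conclusions themselves fail.

\subsection{Contraction arguments}

Measuring positive vectors by the ratios of their entries, through Hilbert's
projective metric, is a classical idea \cite{birkhoff,bushell,ln}, and we use it
too. Claim (C1) is deduced in \cite{pbt} from the general convergence theorem of
Tudisco, Benson and Prokopchik \cite{tbp}, which is the closest earlier work.
That proof derives separate upper and lower bounds for the ratios of $G(P)$ to
$G(Q)$, combines them through an auxiliary lemma on logarithms, and invokes the
completeness of Hilbert's metric. Along the way it uses that $\varphi$ preserves
order. The contraction factor it reaches depends on $P$ and $Q$, so a further
step is needed before Banach's theorem applies.

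Related results cover concave maps \cite{krause}, normalization by a monotone
norm \cite{nuzman}, and maps that are subhomogeneous of degree less than one on
the whole positive cone \cite{st}. In our setting none of these properties need
hold. Piotrowski and Cavalcante \cite{pc} convert an affine bound into a power
bound, as we do. They work with factors $t>1$, where the conversion takes a
calculus argument and holds only on compact sets. Contraction constants of the
same form as ours are known for translations of positive definite matrices
\cite{bougerol,leelim}.

Our simplification is to work only with factors $t\le1$. There the conversion is
just the arithmetic--geometric mean inequality, and the opposite bound follows
by exchanging $P$ and $Q$. This removes the second estimate, the logarithmic
lemma and the restriction to a compact set, and it gives a uniform constant at
once.

\section{Hyperedge divergence regularization and nonlinear diffusion}

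In this section, we describe the loss that belongs to the power mean diffusion
and state the corrected theorem.

\subsection{A loss adapted to power means}

The sum of squared distances to given numbers is minimized by their arithmetic
mean. To obtain the $p$-power mean instead, we measure the distance between
$x,y>0$ by
\[
\beta_p(x,y)=2\int_y^x(s-y)\,s^{p-1}\,ds\ \ge 0 .
\]
For example, $\beta_1(x,y)=(x-y)^2$ and $\beta_2(x,y)=(x-y)^2(2x+y)/3$. Up to
scaling, this is the power divergence of \cite{basu}, a Bregman divergence. The
link between such divergences and generalized means and variances is well known
\cite{banerjee,nn}. For vectors, we sum $\beta_p$ over the coordinates. Given
$\gamma>\alpha$, put
\[
\widehat U=\frac{1-\alpha}{\gamma-\alpha}\,U,\qquad
\widehat\lambda=\frac{\alpha}{\gamma-\alpha},
\]
let $\widehat u_i$ be the rows of $\widehat U$, and define
\begin{equation}\label{eq:loss}
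\ell_p(F)=\sum_{i}\delta_i\,
\beta_p\Big(\frac{f_i}{\sqrt{\delta_i}},\frac{\widehat u_i}{\sqrt{\delta_i}}\Big)
+\widehat\lambda\sum_{e\in E}\sum_{i\in e}w(e)\,
\beta_p\Big(\frac{f_i}{\sqrt{\delta_i}},\mu_e(F)\Big).
\end{equation}
Note that $\ell_1(F)=\|F-\widehat U\|^2+\widehat\lambda\,\Omega(F)$, and that
$\gamma=1$ gives $\widehat U=U$ and $\widehat\lambda=\lambda$.

\subsection{Convergence}

The following theorem replaces (C1)--(C3). We prove it in
Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $U>0$ and $\alpha\in[0,1)$, and suppose that $\LL$ and $\varphi$ are
order-preserving.
\begin{itemize}
\item[(i)] There is exactly one $F_\star\in\Sigma$ for which
\begin{equation}\label{eq:eig}
\gamma F_\star=\alpha\LL(F_\star)+(1-\alpha)U
\end{equation}
holds with some $\gamma>0$. For every $F^{(0)}\ge0$, the iterates
\eqref{eq:iter} satisfy
\[
\|F^{(k)}-F_\star\|=O(q^k),\qquad
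q=\frac{\alpha}{\alpha+2(1-\alpha)\min_{ij}U_{ij}}<1 .
\]
\item[(ii)] If $\mu_e$ is the power mean \eqref{eq:mean}, then $\gamma>\alpha$,
and $F_\star$ is the unique minimizer of $\ell_p$ over all $F>0$. For $p>0$, it
is the unique minimizer over all $F\ge0$. In particular, it is the unique
minimizer under the further constraint $\varphi(F)=1$.
\end{itemize}
\end{theorem}

Both order assumptions hold whenever $S$ is order-preserving. This is the case
if $\sigma$ and $\varrho$ are order-preserving, as are the generalized
polynomials in \cite{pbt}. It is also automatic if $\sigma$ and $\varrho$ act
entrywise. Indeed, their components are then positive multiples of $s^a$ and
$s^b$, and since $ab=1$ these are both increasing or both decreasing.

\subsection{Further details and limitations}

Part (i) uses only that $\varphi\in\hom_+(1)$ is order-preserving and that
$\LL(F)_{ij}\le\varphi(F)/2$. Thus, if only $\LL$ is known to preserve order, as
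in \cite{pbt}, part (i) still holds when we normalize by $2\|\LL(F)\|$.

Part (ii) is limited to power means, and we do not claim a variance-type loss
for arbitrary $\sigma$ and $\varrho$. What holds in general is a
Collatz--Wielandt characterization, of the kind used in \cite{nuzman}: the limit
minimizes $\max_{ij}(U+\lambda\LL(F))_{ij}/F_{ij}$ over $\Sigma$. To see this,
take $F\in\Sigma$ and the largest $t$ with $F\ge tF_\star$. Applying $\varphi$
gives $t\le1$, so $G(F)\ge tG(F_\star)=t\gamma F_\star$. Hence
$G(F)_{ij}/F_{ij}\ge\gamma$ at an entry where $F$ and $tF_\star$ agree, while
all these ratios equal $\gamma$ for $F=F_\star$.

\appendix

\section{On the need for the corrections}\label{app:counter}

Both examples below satisfy all the hypotheses in \S\ref{sec:original}, and both
have $\varphi(U)=1$.

\paragraph{Claims (C2) and (C3) fail.}
Take four nodes joined by one hyperedge of weight $1$, the power mean with
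$p=2$, and embeddings $F=[g_1\ g_2]$ with two columns. With the unit vector
$v=\frac12(1,1,1,1)^\top$, we have
\[
\LL(F)=\big[\,\|g_1\|v\ \ \|g_2\|v\,\big],\qquad
\varphi(F)=\|F\|=\|\LL(F)\|,\qquad \Omega(F)=\|F-\LL(F)\|^2 .
\]
Let $U$ have columns $u_1=\frac14(1,1,1,1)^\top$ and
$u_2=\frac14(3,1,1,1)^\top$, and let $0<\alpha<1$. For every $F\in\Sigma$, the
matrices $\LL(F)$ and $U$ are distinct and have norm one, so $\|G(F)\|<1$. Thus
$G$ has no fixed point in $\Sigma$, and (C2) fails.

Now suppose that $F_\star=[g_1\ g_2]$ minimizes $\|F-sU\|^2+\eta\,\Omega(F)$ on
$\Sigma$ for some $s>0$ and $\eta\ge0$. On $\Sigma$, which is an open subset of
the unit sphere, this loss equals a constant minus
$2s\langle F,U\rangle+2\eta\sum_j\|g_j\|\langle g_j,v\rangle$. So there is a
Lagrange multiplier $\nu$ with
\[
su_j+\eta\|g_j\|v+\eta c_jg_j=\nu g_j,\qquad
c_j=\langle g_j,v\rangle/\|g_j\|,\qquad j=1,2 .
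\]
By \eqref{eq:eig}, $\gamma g_j=\alpha\|g_j\|v+(1-\alpha)u_j$. Hence $g_1$ is
parallel to $v$ and $g_2$ is not, so $c_1=1>c_2$. Eliminating $u_j$ gives
\[
\Big(\eta-\frac{s\alpha}{1-\alpha}\Big)\|g_j\|\,v
=\Big(\nu-\frac{s\gamma}{1-\alpha}-\eta c_j\Big)g_j .
\]
For $j=2$ both brackets must vanish, so $\eta=s\alpha/(1-\alpha)>0$. Then the
right bracket vanishes for $j=1$ as well, and $c_1=c_2$, a contradiction. Thus
(C3) fails for every scaling of $U$ and every regularization parameter. Using
$\mu_e/2$ in $\Omega$, as in the proof in \cite{pbt}, does not help, since on
$\Sigma$ it only halves $\eta$ and adds a constant.

\paragraph{Claim (C1) needs $\alpha<1$ and an assumption on $\varphi$.}
If $\alpha=1$ in the example above, then $T$ fixes $[xv\ \ yv]$ for all $x,y>0$
with $x^2+y^2=1$, so the limit is not unique.

For the second example, take the hyperedges $\{1\},\{2\},\{1,2\}$, each of
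weight $1/2$, so that $D=I$. Use embeddings with one column, and let
\[
\varrho=\mathrm{id},\qquad
\sigma(z_1,z_2,z_3)=z_1\,(2-h,\ 2-h,\ h)^\top,\qquad h=h(z_2/z_1),
\]
for a smooth function $h:(0,\infty)\to(0,1)$. Then $\sigma\in\hom_+(1)$, and
$\LL(F)=(f_1,f_1)^\top$ is linear and order-preserving. Moreover,
\[
\varphi(F)=f_1\,\psi(f_2/f_1),\qquad \psi=2\sqrt{(2-h)^2+h^2/2}.
\]
As $h$ ranges over $(0,1)$, $\psi$ ranges over $(\sqrt6,4)$. We can therefore
choose $h$ so that $\psi(2)=\psi(16/11)=3$ and $\psi(3/2)=5/2$. Let
$U=(1/3,2/3)^\top$ and $\alpha=1/2$. On $\Sigma$ we have $f_1=1/\psi(r)$, where
$r=f_2/f_1$, so one step of \eqref{eq:iter} sends $r$ to
$(3+2\psi(r))/(3+\psi(r))$. This map exchanges $16/11$ and $3/2$, and the
iteration started at either ratio does not converge.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\paragraph{Part (i).}
For $P,Q>0$, set
\[
t(P,Q)=\min_{ij}P_{ij}/Q_{ij},\qquad d(P,Q)=-\log t(P,Q)-\log t(Q,P).
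\]
Rescaling $P$ or $Q$ does not change $d$. Let $P,Q\in\Sigma$ and $t=t(P,Q)$.
Applying $\varphi$ and $\LL$ to $P\ge tQ$ gives $t\le1$ and $\LL(P)\ge t\LL(Q)$.
By symmetry, both terms of $d(P,Q)$ are nonnegative, and so
\begin{equation}\label{eq:log}
\|\log P-\log Q\|_\infty\le d(P,Q).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\LL(Q)_{ij}=\delta_i^{-1/2}\sum_{e\ni i}w(e)S(Q)_{ej}
\le\Big(\sum_{e\ni i}w(e)S(Q)_{ej}^2\Big)^{1/2}\le\frac{\varphi(Q)}2=\frac12 .
\]
Hence $\theta=\alpha\LL(Q)_{ij}/G(Q)_{ij}$ lies in $[0,q]$, and the weighted
arithmetic--geometric mean inequality yields
\[
\frac{G(P)_{ij}}{G(Q)_{ij}}\ \ge\ \theta t+(1-\theta)\ \ge\ t^{\theta}\ \ge\ t^{q}.
\]
Taking logarithms and adding the same bound with $P$ and $Q$ exchanged, we get
\begin{equation}\label{eq:contract}
d(T(P),T(Q))=d(G(P),G(Q))\le q\,d(P,Q).
\end{equation}

Since $G(F^{(0)})\ge(1-\alpha)U>0$, we have $F^{(k)}\in\Sigma$ for all $k\ge1$.
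By \eqref{eq:log} and \eqref{eq:contract}, the increments of $\log F^{(k)}$ are
$O(q^k)$. Summing them shows that $F^{(k)}$ converges to some $F_\star>0$ with
error $O(q^k)$. The maps $\LL$ and $\varphi$ are continuous at $F_\star$,
because they preserve the inequalities $s^{-1}F_\star\le F\le sF_\star$ for each
$s>1$. Therefore $F_\star\in\Sigma$ and $T(F_\star)=F_\star$. By
\eqref{eq:contract} and \eqref{eq:log}, $T$ has no other fixed point in
$\Sigma$. Finally, a point of $\Sigma$ is fixed by $T$ exactly when it satisfies
\eqref{eq:eig} for some $\gamma>0$.

\paragraph{Part (ii).}
At a smallest entry of $D^{-1/2}F_\star$ we have
$\LL(F_\star)_{ij}\ge(F_\star)_{ij}$, since a mean is at least the minimum. So
\eqref{eq:eig} gives $\gamma>\alpha$. Next,
\[
\partial_x\beta_p(x,y)=2x^{p-1}(x-y),\qquad
\partial_y\beta_p(x,y)=\tfrac2p\,(y^p-x^p).
\]
By \eqref{eq:mean}, the $\partial_y$ terms sum to zero over each hyperedge. We
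may thus differentiate \eqref{eq:loss} as if $\mu_e$ were constant. With
$Z=D^{-1/2}F$, this gives
\begin{equation}\label{eq:grad}
\frac{\partial\ell_p}{\partial F_{ij}}
=2Z_{ij}^{p-1}\big(F-\widehat U+\widehat\lambda\,(F-\LL(F))\big)_{ij}
=\frac{2Z_{ij}^{p-1}}{\gamma-\alpha}\,\big(\gamma F-G(F)\big)_{ij}.
\end{equation}

Let $F>0$, and suppose that the smallest ratio $t=F_{ij}/(F_\star)_{ij}$ is less
than $1$. Then
\[
G(F)\ge t\alpha\LL(F_\star)+(1-\alpha)U>tG(F_\star)=\gamma tF_\star ,
\]
so \eqref{eq:grad} is negative at every entry that attains $t$. Reversing the
inequalities, if the largest ratio exceeds $1$, then \eqref{eq:grad} is positive
at every entry that attains it. Hence, for any $F\ne F_\star$, moving a suitable
entry slightly toward that of $F_\star$ strictly lowers $\ell_p$. For $r>1$, the
loss has a minimizer on the compact box $r^{-1}F_\star\le F\le rF_\star$, and
such moves stay in the box. So the only minimizer on the box is $F_\star$. Every
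$F>0$ lies in one of these boxes, which proves the claim for positive
embeddings.

Lastly, let $p>0$, so that $\ell_p$ is continuous on $\{F\ge0\}$. If $F\ge0$ has
zero entries, replace them by the corresponding entries of $sF_\star$, and call
the result $F_s$. For small $s>0$, the replaced entries attain the smallest
ratio $s<1$, so $\ell_p(F_s)$ strictly decreases in $s$. Thus
$\ell_p(F)>\ell_p(F_s)\ge\ell_p(F_\star)$. \qed

\end{document}
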